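# Constraint reduction with at most 5m constraints: an iteration bound independent of n and high-order convergence without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a linear program in dual standard form have $m$ variables and $n\gg m$ inequality constraints. Tits, Absil, and Woessner proved global and local quadratic convergence of an interior-point method that forms its normal matrix from a subset of the constraints. Their proof needs nondegeneracy and gives no iteration bound. We propose a different, deterministic constraint-reduced method, whose normal matrices involve at most $5m$ constraints however many are active at the solution. We assume only that the objective is nonzero, that the dual solution set is nonempty and bounded, and that a strictly feasible dual point is given. In exact arithmetic, an iteration costs $O(mn+m^3)$ operations, and accuracy $\varepsilon$ is reached in $O(m\log(1/\varepsilon))$ iterations, plus an initialization term that depends on the geometry and scale of the problem but not on $n$. The working set is eventually constant, and the primal-dual iterates converge to a solution with any prescribed integer q-order $\ell\ge2$. The implied constants depend on $\ell$.

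**Key words.** linear programming, constraint reduction, degeneracy, predictor-corrector methods, cutting planes, Lewis weights

**AMS subject classifications.** 90C05, 90C06, 90C51, 65K05

## 1. Introduction

We study the pair of linear programs

$$\min\ c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

$$\max\ b^Ty\quad\text{subject to } A^Ty\le c, \tag{1.2}$$

where $A$ is $m\times n$ and $n\gg m$. For dense $A$, an interior-point iteration spends about $m^2n$ operations assembling its normal matrix. A constraint-reduced method assembles that matrix from a *working set* $Q$ of columns. Ideally $|Q|$ is of order $m$, and neither the iteration count nor the final rate of convergence suffers.

Tits, Absil, and Woessner [TAW06] let $Q$ contain $M\ge m$ constraints of smallest slack, and start from a strictly feasible point of (1.2). Their Theorem 12 gives convergence to the dual solution set under three assumptions: this set is nonempty and bounded, every $m\times M$ submatrix of $A$ has rank $m$, and the active gradients are linearly independent at every feasible point. Their Theorem 17 gives q-quadratic convergence if, in addition, the solution is unique and its multipliers are below a preset bound. Later work weakened or removed the rank assumption and covered predictor-corrector steps, infeasible starts, and quadratic objectives [WNTO12, WTA14, HT12, LT19]. Those analyses retain a linear independence assumption and do not bound the number of iterations. Park and O'Leary [PO15] obtained polynomial complexity, and Park [Par16] added superlinear convergence. Their iteration bounds grow with $n$, and they do not guarantee a small working set.

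Cutting-plane methods offer complementary guarantees. Vaidya's method [Vai96] keeps $O(m)$ constraints and takes $O(m\log(1/\varepsilon))$ iterations. In the worst case, this order cannot be improved by a method that learns the problem one violated constraint at a time [NY83]. Anstreicher [Ans98] showed that $25m$ constraints suffice. Long-step versions are surveyed in [Mit03], and cheaper updates are given in [JLSW20, OOC26]. The rates proved for these methods are linear; exact solutions are extracted by additional procedures, as in [DVZ22]. Finally, sampling and weighted path-following methods [Cla95, LS14, BLSS20] achieve better running times with the help of randomization. We do not compete with those running times.

This paper gives one iteration with both kinds of guarantee, and with no nondegeneracy assumption. Suppose that $b\ne0$, that the solution set of (1.2) is nonempty and bounded, and that a strictly feasible $y^0$ is given. Fix an integer $\ell\ge2$. The main result, Theorem 15, states the following.

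- Each iteration factors at most two normal matrices, each formed from at most $5m$ constraints. Some of these may be auxiliary bounds on $y$.
- The dual iterates are strictly feasible. They are $\varepsilon$-optimal after $O\big(m[1+\log(R/r)+\log^+(R\|b\|_1/\varepsilon)]\big)$ iterations, where $r$ is the distance from $y^0$ to the boundary and $R$ is the radius of the initial superlevel set.
- The working set changes finitely many times, and the primal-dual iterates converge to a solution with q-order at least $\ell$.

Under the assumptions of [TAW06, Theorem 17], the final working set consists of exactly the $m$ active constraints. On degenerate problems it may omit most active constraints, and the main difficulty is to show that these eventually stop interfering.

Several ingredients are borrowed. Deleting constraints of low leverage, and offsetting the loss against the gain from additions, is Vaidya's idea. The potential function comes from Lewis's variational problem [Lew78] and bounds the volumes of inscribed ellipsoids, the measure of progress in [TKE88]. The weights are updated by the iteration of Cohen and Peng [CP15]. Repeated corrections with one factorization follow [Meh92, WZ96]. For *unreduced* methods, fast convergence on degenerate problems is known for the duality gap [YGTZ93] and for the iterates [Pot01].

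Section 2 introduces the potential. Section 3 states and analyzes the iteration, assuming that a sparse primal feasible point is available. Section 4 removes that assumption, and section 5 discusses the scope of the results.

## 2. Preliminaries

Let $a_1,\dots,a_n$ be the columns of $A$, and put $s(y):=c-A^Ty$. Let $F:=\{y:s(y)\ge0\}$ and $F^\circ:=\{y:s(y)>0\}$. Let $F^*$ and $f^*$ be the solution set and optimal value of (1.2). A subscript $Q$ selects the columns or entries indexed by $Q$, and $X:=\operatorname{diag}(x)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the coordinate vectors are $e_i$, and $\log^+:=\max\{\log,0\}$. If $Ax=b$, then $c^Tx-b^Ty=x^Ts(y)$ for all $y$.

The following assumption is in force throughout.

**Assumption 1.** *$b\ne0$, $F^\circ$ is nonempty, and $F^*$ is nonempty and bounded.*

It implies that all sets $\{y\in F:b^Ty\ge\alpha\}$ are bounded. Zero columns of $A$ are redundant, and we assume that they have been deleted.

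For a matrix $V$ of rank $m$ with nonzero columns $v_i\in\mathbb R^m$, define

$$\Lambda(V):=\inf\Big\{\sum_i\|Bv_i\|-\log|\det B|-m\ :\ B\in\mathbb R^{m\times m}\text{ nonsingular}\Big\}. \tag{2.1}$$

The next two lemmas are elementary and are proved in the appendix.

**Lemma 1.** *Let $B$ be nonsingular.*

*(i) $\Lambda(BV)=\Lambda(V)+\log|\det B|$. Multiplying columns of $V$ by factors of at least 1 does not decrease $\Lambda$.*

*(ii) If $K:=\sum_i(Bv_i)(Bv_i)^T/\|Bv_i\|$, then $\log\det K\le\Lambda(BV)\le\operatorname{tr}K-m$.*

*(iii) $\Lambda(V)\ge\frac12\log\det(VV^T)$.*

*(iv) Formula (2.1) defines a locally Lipschitz function on all matrices of rank $m$ and of a given size.*

Let $\omega(\alpha):=\alpha-\log(1+\alpha)$. For symmetric $Z\succ-I$, let $\Omega(Z):=\operatorname{tr}Z-\log\det(I+Z)$, which is the sum of $\omega$ over the eigenvalues of $Z$.

**Lemma 2.** *Let $u$ and $u_j$ be unit vectors, and let $Y$ and $Z$ be symmetric.*

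*(i) If $w_j\ge0$ and $\sum_jw_ju_ju_j^T=I$, then $\|\sum_jw_j\xi_ju_ju_j^T\|_F^2\le\sum_jw_j\xi_j^2$ for all real $\xi_j$.*

*(ii) If $\|Z\|_F\le\beta<1$, then $\Omega(Z)\le\omega(-\beta)$.*

*(iii) If $\|Y\|_F\le0.335$, then $\Omega(\frac13uu^T+Y)\le0.172$.*

## 3. A reduced, primal-feasible predictor-corrector algorithm

### 3.1. Algorithm statement

The working set is the support of a primal feasible point $x$. A reduced normal matrix $H$ defines an ellipsoid, whose half-width along $a_i$ is denoted by $h_i$. A trial point $z$ is chosen so that its slacks on $Q$ fit these half-widths. If the fit is poor, or $z$ is infeasible, or some constraint contributes little to $H$, then $x$ is adjusted. Otherwise a predictor-corrector step is attempted. We call this the reduced ellipsoid-guided predictor-corrector (rEPC) iteration.

**Iteration rEPC.**

*Parameters.* An integer $\ell\ge2$; $\mu_0>0$; $\delta:=1/20$; $\eta:=10^{-3}$.

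*Data.* $x\ge0$ with $Ax=b$, whose support $Q$ satisfies $|Q|\le5m$ and $\operatorname{rank}A_Q=m$; weights $p_j>0$ for $j\in Q$; $\mu\in(0,\mu_0]$; $y\in F^\circ$.

*Step 1. Trial point.* Set

$$d_j:=\frac{x_j^2}{\mu^2p_j},\qquad H:=\sum_{j\in Q}d_ja_ja_j^T,\qquad h_i:=(a_i^TH^{-1}a_i)^{1/2},\qquad w_j:=d_jh_j^2 .$$

Solve

$$Hz=\sum_{j\in Q}d_j(c_j-h_j)a_j. \tag{3.1}$$

Set $s:=s(z)$, $\rho_i:=s_i/h_i$, and $\chi:=\big(\sum_{j\in Q}(\sqrt{p_j}-\sqrt{w_j})^2\big)^{1/2}$. For $i\notin Q$, compute $h_i$ and $\rho_i$ only when they are called for.

*Step 2. Tests.* If one of the following cases applies, use the first that does, with any eligible $i$, and go to Step 4.

- (a) If $\chi>\eta$, take any $i\in Q$ and set $t:=0$.
- (b) If $i\in Q$ has $w_i\le1/5$ and $\rho_i\ge1-\delta$, set $t:=-\sqrt{p_iw_i}/(1-w_i)$.
- (c) If $i\in Q$ has $|\rho_i-1|>\delta$, set $t:=\operatorname{sign}(1-\rho_i)/100$.
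- (d) If $s_i\le0$ for some $i$, set $t:=1/3$.

*Step 3. Predictor and correctors.* Form $G:=\sum_{j\in Q}(x_j/s_j)a_ja_j^T$ and set $(\hat x,\hat y):=(x,z)$. Repeat the following $\ell$ times: with $\hat s:=s(\hat y)$, compute

$$\Delta y:=G^{-1}\sum_{j\in Q}\frac{\hat x_j\hat s_j}{s_j}a_j,\qquad \Delta x_j:=\frac{x_ja_j^T\Delta y-\hat x_j\hat s_j}{s_j}\quad(j\in Q), \tag{3.2}$$

and add these increments to $\hat y$ and $\hat x_Q$. Then set

$$\tau:=\tfrac12(\mu/\mu_0)^{\ell-1},\qquad (x',z'):=\tau(x,z)+(1-\tau)(\hat x,\hat y).$$

If $z'\notin F^\circ$, pick any one $i$ with $s_i(z')\le0$. If that index has $\rho_i\le\delta$, set $t:=1/3$ and go to Step 4. In all other cases go to Step 5.

*Step 4. Minor update.* Set

$$x^+:=x+\frac{t\mu}{h_i}\Big(e_i-\sum_{j\in Q}d_j(a_j^TH^{-1}a_i)e_j\Big), \tag{3.3}$$

and $p_j^+:=x_j^+h_j/\mu$ on the support $Q^+$ of $x^+$. Keep $\mu$ and $y$, and end the iteration.

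*Step 5. Major update.* Keep $p$. Set $y^+:=z$ if $b^Tz>b^Ty$, and $y^+:=y$ otherwise. If

$$x'\ge\tfrac12\tau x,\qquad z'\in F^\circ,\qquad c^Tx'-b^Tz'\le2m\tau\mu, \tag{3.4}$$

set $(x^+,\mu^+):=(x',\tau\mu)$. Otherwise set $(x^+,\mu^+):=(x,\mu/2)$.

*Remark 1.* The first pass through (3.2) solves $G\Delta y=b$, the reduced affine-scaling system of [TAW06]. The second is Mehrotra's corrector without centering. An iteration needs at most two factorizations and two products with $A^T$, and it evaluates $h_i$ for at most one $i\notin Q$. Its cost is therefore $O(mn+m^3+\ell m^2)$. The point $y$ records the best dual point accepted so far and does not affect the other variables.

### 3.2. Convergence analysis

Start from data with $p_j=1$ and $\mu=\mu_0$. Denote the data at iteration $k$ by $(x^k,p^k,\mu_k,y^k)$ and the trial point by $z^k$.

An iteration is *reweighting* if it ends in Step 4 with $t=0$, *adjusting* if it ends there with $t\ne0$, and *major* if it ends in Step 5. An adjusting iteration with $t=1/3$ is an *addition*. An iteration is *centered* if it reaches Step 3.

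Put $u_j:=H^{-1/2}a_j/h_j$ and, for $j\in Q$, $\theta_j:=\sqrt{p_j/w_j}$. The $u_j$ are unit vectors, and

$$\sum_{j\in Q}w_ju_ju_j^T=I,\qquad \sum_{j\in Q}w_j=m,\qquad w_j\le1,\qquad \frac{x_jh_j}{\mu}=\sqrt{p_jw_j}=\theta_jw_j. \tag{3.5}$$

The primal increments in (3.2) and (3.3) lie in the null space of $A$. Hence $A\hat x=Ax'=Ax^+=b$.

#### 3.2.1. Global convergence

We first record what the tests in Step 2 guarantee.

**Lemma 3.** *If none of (a)–(c) applies, then $w_j>1/5$ for all $j\in Q$, and $|Q|<5m$. At a centered iteration, moreover, $z\in F^\circ$ and*

$$\tfrac16\le p_j\le2,\qquad \tfrac16\mu\le x_js_j\le1.1\mu\quad(j\in Q),\qquad x^Ts\le1.1m\mu. \tag{3.6}$$

*Proof.* Since (c) does not apply, $|\rho_j-1|\le\delta$ on $Q$. Since (b) does not apply, $w_j>1/5$, and (3.5) gives $|Q|<5m$. If (d) does not apply either, then $z\in F^\circ$. The bounds (3.6) follow from $x_js_j=\mu\rho_j\sqrt{p_jw_j}$, from $|\sqrt{p_j}-\sqrt{w_j}|\le\eta$, and from $\sum_j\sqrt{p_jw_j}\le m+\eta\sqrt m$. ∎

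For a minor update, write $u:=u_i$ and

$$N:=\sum_{j\in Q}w_j(\theta_j-1)u_ju_j^T,\qquad T:=\sum_{j\in Q}w_j(u_j^Tu)u_ju_j^T,\qquad Z:=N+t(uu^T-T).$$

By (3.3) and (3.5), $x_j^+h_j/\mu$ equals $w_j(\theta_j-tu_j^Tu)$ on $Q$ and zero elsewhere, with $t$ added when $j=i$. Therefore

$$\sum_j\frac{x_jh_j}{\mu}u_ju_j^T=I+N,\qquad \sum_j\frac{x_j^+h_j}{\mu}u_ju_j^T=I+Z. \tag{3.7}$$

**Lemma 4.** *At an adjusting iteration, $I+Z\succeq\frac12I$. Further:*

- *in case (b), $|t|\le0.251$ and $\Omega(Z)\le0.1292$;*
- *in case (c), $\Omega(Z)\le0.0003$;*
- *at an addition, $\Omega(Z)\le0.172$.*

*Proof.* Lemma 2(i) gives $\|N\|_F\le\chi\le\eta$ and $\|T\|_F\le1$. At an addition, $Z=\frac13uu^T+Y$ with $\|Y\|_F\le\frac13+\eta$, so Lemma 2(iii) applies. In case (c), $\|Z\|_F\le0.021$.

In case (b), $\sqrt{p_iw_i}\le w_i+\eta\sqrt{w_i}\le0.2005$, which bounds $|t|$. Also $uu^T-T=(1-w_i)uu^T-T'$, where $T'$ is $T$ without its $i$th term. Lemma 2(i) gives $\|T'\|_F^2\le1-w_i$. Hence

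$$\|Z\|_F\le\eta+\sqrt{p_iw_i}\,\big(1+(1-w_i)^{-1/2}\big)\le0.426 .$$

Now apply Lemma 2(ii), noting that $\omega(-0.021)<0.0003$ and $\omega(-0.426)<0.1292$. In all three cases $Z\succeq-\frac12I$. ∎

**Proposition 5.** *Iteration rEPC can be repeated indefinitely, with $|Q|\le5m$ throughout. Case (b) deletes $i$ from $Q$, an addition inserts an index $i\notin Q$, and no other iteration changes $Q$.*

*Proof.* We show by induction that the data are valid and that $\theta_j\ge2/5$ on $Q$. Initially $\theta_j\ge1$.

At a minor update, $|t|\le1/3<\theta_j$, so $x_j^+>0$ for $j\in Q\setminus\{i\}$. If $i\in Q$, then

$$x_i^+h_i/\mu=\theta_iw_i+t(1-w_i).$$

This is zero in case (b) and positive when $t\ge0$. It is also positive when $t=-1/100$, because then $\rho_i>1+\delta$, and so $w_i>1/5$ since (b) did not apply. At an addition, $\rho_i\le\delta$ while $\rho_j\ge1-\delta$ on $Q$, so $i\notin Q$ and $x_i^+>0$. Lemma 3 then gives $|Q^+|\le5m$.

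Next, $d_j^+=p_j^+/h_j^2$, so (3.7) yields

$$H^+=H^{1/2}(I+Z)H^{1/2},\qquad \theta_j^+=h_j/h_j^+. \tag{3.8}$$

We have $I+Z\succeq\frac25I$, by Lemma 4 if $t\ne0$ and by the induction hypothesis if $t=0$. Thus $A_{Q^+}$ has rank $m$ and $\theta_j^+\ge\sqrt{2/5}$.

A major update preserves the support, by (3.4). It gives $\theta_j^+\ge\sqrt{p_j}\ge1/\sqrt6>2/5$, by (3.6). ∎

Progress is measured by two functions. With $V:=A_QX_Q/\mu$, let

$$\Phi:=\Lambda(V)-\frac{c^Tx-f^*}{\mu}-0.143\,|Q|,\qquad \Gamma:=\frac12\Big(\log\det H+\sum_{j\in Q}p_j-m\Big)-\Lambda(V).$$

Lemma 1(i) and (ii), with $B=H^{-1/2}$, give

$$\Lambda(V)\le\tfrac12\log\det H+\operatorname{tr}N,\qquad\text{where}\quad \operatorname{tr}N=\frac12\Big(\sum_{j\in Q}p_j-m-\chi^2\Big). \tag{3.9}$$

In particular $\Gamma\ge0$.

**Lemma 6.** *Let $\gamma:=0.0002$.*

*(i) At a reweighting iteration, $\Phi^+=\Phi$ and $\Gamma^+\le\Gamma-\eta^2/2$.*

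*(ii) At an adjusting iteration, $\Phi^+\ge\Phi+\gamma$ and $\Gamma^+\le1$.*

*(iii) At a major iteration, $\Phi^+\ge\Phi-3m$ and $\Gamma^+\le m$.*

*Proof.* For any minor update, (3.7), (3.8), and Lemma 1 give

$$\Gamma^++\Lambda(V^+)=\tfrac12\big(\log\det H+\log\det(I+Z)+\operatorname{tr}Z\big), \tag{3.10}$$

$$\Lambda(V^+)\ge\tfrac12\log\det H+\log\det(I+Z). \tag{3.11}$$

(i) Here $x^+=x$ and $Z=N$. The right side of (3.10) is at most $\frac12\log\det H+\operatorname{tr}N$, which equals $\Gamma+\Lambda(V)-\chi^2/2$.

(ii) Subtracting (3.11) from (3.10) gives $\Gamma^+\le\Omega(Z)/2\le1$. By (3.9) and (3.11),

$$\Lambda(V^+)-\Lambda(V)\ge t(1-\operatorname{tr}T)-\Omega(Z).$$

Equation (3.1) says that $\sum_{j\in Q}w_j(\rho_j-1)u_j=0$. Consequently

$$\frac{c^T(x^+-x)}{\mu}=\frac{s^T(x^+-x)}{\mu}=t\Big(\rho_i-\sum_{j\in Q}w_j\rho_ju_j^Tu\Big)=t(\rho_i-\operatorname{tr}T).$$

The traces cancel, leaving

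$$\Phi^+-\Phi\ge t(1-\rho_i)-\Omega(Z)-0.143\,(|Q^+|-|Q|).$$

By Lemma 4, the right side is at least

- $-0.251/20-0.1292+0.143$ in case (b);
- $0.0005-0.0003$ in case (c);
- $19/60-0.172-0.143$ at an addition.

Each of these numbers is at least $\gamma$.

(iii) Both alternatives of Step 5 give $x^+/\mu^+\ge x/(2\mu)$. By Lemma 1(i), $\Lambda$ decreases by at most $m\log2$. The term $(c^Tx-f^*)/\mu$ is nonnegative before the update. By (3.4) and (3.6), it is at most $2.2m$ afterwards. This proves the first inequality. For the second, $H^+\preceq6V^+(V^+)^T$ and $\sum_jp_j\le(\sqrt m+\eta)^2$. Lemma 1(iii) then gives $\Gamma^+\le\frac12(m\log6+2\eta\sqrt m+\eta^2)\le m$. ∎

On the other hand, $\Phi$ cannot grow much unless $\mu$ decreases. Let $r$ be the distance from $y^0$ to the boundary of $F$, let $\sigma>0$ be the smallest singular value of $AX^0$, and set

$$L_0:=\frac{c^Tx^0-b^Ty^0}{m\mu_0}+\log^+\frac{\mu_0}{r\sigma}.$$

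**Lemma 7.** *For all $k$, $\Phi^k-\Phi^0\le m\big(L_0+\log(\mu_0/\mu_k)\big)$.*

*Proof.* Let $\alpha:=\mu_k/\mu_0$, take $y^*\in F^*$, and put $y_\alpha:=(1-\alpha)y^*+\alpha y^0$. By convexity, $s_j(y_\alpha)\ge\alpha r\|a_j\|$ for all $j$. Taking $B=\alpha rI$ in (2.1) gives

$$\Lambda(V^k)\le\frac{c^Tx^k-b^Ty_\alpha}{\mu_k}-m\log(\alpha r)-m.$$

Hence $\Phi^k\le(f^*-b^Ty^0)/\mu_0-m\log(\alpha r)-m$. By Lemma 1(iii) and $0.143\cdot5m\le m$,

$$\Phi^0\ge m\log(\sigma/\mu_0)-(c^Tx^0-f^*)/\mu_0-m.$$

Subtracting proves the claim. ∎

**Theorem 8.** *Suppose Assumption 1 holds. There is an absolute constant $C_0$ such that, for all $k$,*

$$k\le C_0\,m\big(1+L_0+\log(\mu_0/\mu_k)\big). \tag{3.12}$$

*The points $y^k$ lie in $F^\circ$, and $b^Ty^k$ is nondecreasing. For every $\varepsilon>0$, the inequality $f^*-b^Ty^k\le\varepsilon$ holds after $O\big(m[\ell+L_0+\ell\log^+(m\mu_0/\varepsilon)]\big)$ iterations.*

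*Proof.* Among the first $k$ iterations, let $k_1$ be reweighting, $k_2$ adjusting, and $k_3$ major. Each major iteration at least halves $\mu$. Together with Lemmas 6 and 7, this gives

$$k_3\le\log_2\frac{\mu_0}{\mu_k},\qquad \gamma k_2\le3mk_3+m\Big(L_0+\log\frac{\mu_0}{\mu_k}\Big),\qquad \frac{\eta^2}{2}k_1\le\Gamma^0+k_2+mk_3.$$

Lemma 1(iii) gives $\Gamma^0\le2m$, and (3.12) follows. In particular $\mu_k\to0$, so there are infinitely many major iterations. Feasibility and monotonicity follow from Step 5 and Lemma 3.

Let $\lambda:=\log^+(1.1m\mu_0/\varepsilon)$, and let $k$ be the first major iteration with $\log(\mu_0/\mu_k)\ge\lambda$. Every major update satisfies $\mu^+/\mu_0\ge\frac12(\mu/\mu_0)^\ell$, so $\log(\mu_0/\mu_k)\le\ell\lambda+\log2$. Thus (3.12) bounds $k$ as claimed. By (3.6), $f^*-b^Ty^{k+1}\le1.1m\mu_k\le\varepsilon$. ∎

#### 3.2.2. Local rate of convergence

A convergent sequence has *q-order at least $\ell$* if its errors satisfy $\|e^{k+1}\|\le C\|e^k\|^\ell$ for some $C$ and all large $k$. No further assumption is needed to establish this rate.

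By the Goldman–Tucker theorem (see [Wri97]), there is an optimal pair $(\bar x,\bar y)$ with $\bar x+\bar s>0$, where $\bar s:=s(\bar y)$. At a centered iteration, define

$$Q_1:=\{j\in Q:\bar x_j>0\},\qquad Q_2:=Q\setminus Q_1,\qquad U:=\operatorname{span}\{a_j:j\in Q_1\}.$$

Let $\nu:=\dim U$, let $P$ be the orthogonal projector onto $U$, and put $P^\perp:=I-P$. These objects may vary from one iteration to another, but they take only finitely many values.

In this subsection, all estimates concern centered iterations with $\mu$ small enough. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem, the starting data, and $\ell$, but not on the iteration. The first lemma adapts an argument of Güler and Ye [GY93].

**Lemma 9.** *For $j\in Q_1$, $x_j=\Theta(1)$ and $s_j=\Theta(\mu)$. For $j\in Q_2$, $x_j=\Theta(\mu)$ and $s_j=\Theta(1)$. Moreover, $b\in U$ and $f^*-b^Tz=\Theta(\mu)$.*

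*Proof.* By (3.6),

$$x^T\bar s+\bar x^Ts=(c^Tx-f^*)+(f^*-b^Tz)\le1.1m\mu.$$

Thus $s_j=O(\mu)$ on $Q_1$ and $x_j=O(\mu)$ on $Q_2$. The point $z$ lies in a fixed superlevel set, so it is bounded. So is $x$, because $x^Ts(y^0)=c^Tx-b^Ty^0$ is bounded and $s(y^0)>0$. The four lower bounds follow from $x_js_j\ge\mu/6$.

Since $Ax=b$, the distance from $b$ to $U$ is $O(\mu)$. It takes finitely many values, so it is zero for small $\mu$. As $b\ne0$, the set $Q_1$ is nonempty, and $f^*-b^Tz=\bar x^Ts=\Theta(\mu)$. ∎

We now rescale by $W:=\mu P+P^\perp$. The matrix $\tilde V:=WV$ has columns

$$\tilde v_j=x_ja_j\quad(j\in Q_1),\qquad \tilde v_j=\frac{x_j}{\mu}\big(\mu Pa_j+P^\perp a_j\big)\quad(j\in Q_2). \tag{3.13}$$

**Lemma 10.** *For each $Q$, the matrix $\tilde V$ stays in a compact set of matrices of rank $m$. Further,*

$$h_i=\Theta(\|Wa_i\|)\quad(1\le i\le n),\qquad G^{-1}=O(1/\mu),\qquad G^{-1}P=(PG^{-1})^T=O(\mu).$$

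*Proof.* By Lemma 9, the coefficients $x_j$ on $Q_1$ and $x_j/\mu$ on $Q_2$ lie in a compact subset of $(0,\infty)$. Regard these coefficients and $\mu$ as independent variables in (3.13). The resulting matrix has rank $m$ for $\mu>0$. It also has rank $m$ for $\mu=0$, because the $a_j$ with $j\in Q_1$ span $U$ and the $P^\perp a_j$ with $j\in Q_2$ span $U^\perp$. This proves the first claim.

By (3.6), the matrices

$$\tilde H:=WHW=\sum_{j\in Q}\frac{\tilde v_j\tilde v_j^T}{p_j},\qquad \tilde G:=\frac1\mu WGW=\sum_{j\in Q}\frac{\mu}{x_js_j}\tilde v_j\tilde v_j^T$$

are therefore bounded, and so are their inverses. The estimate of $h_i$ follows from $h_i^2=(Wa_i)^T\tilde H^{-1}(Wa_i)$.

By (3.13), $P^\perp\tilde GP=O(\mu)$. So $\tilde G$ is within $O(\mu)$ of a block diagonal matrix with bounded inverse, and $P^\perp\tilde G^{-1}P=O(\mu)$ as well. The remaining claims follow from $G^{-1}=\mu^{-1}W\tilde G^{-1}W$ and $G^{-1}P=\mu P\tilde G^{-1}P+P^\perp\tilde G^{-1}P$. ∎

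Each pass through (3.2) gains one order of accuracy.

**Lemma 11.** *After $\kappa$ passes, $0\le\kappa\le\ell$,*

$$P(\bar y-\hat y)=O(\mu^{\kappa+1}),\quad \hat x_{Q_2}=O(\mu^{\kappa+1}),\quad \hat x_{Q_1}=x_{Q_1}+O(\mu),\quad \hat y=z+O(\mu).$$

*Proof.* Put $q:=P(\bar y-\hat y)$. Then $q\in U$ and $a_j^Tq=\hat s_j$ for $j\in Q_1$. The case $\kappa=0$ thus follows from Lemma 9. Suppose that the claims hold for some $\kappa<\ell$. By (3.2),

$$G(\Delta y-q)=\sum_{j\in Q_1}(\hat x_j-x_j)\frac{\hat s_j}{s_j}a_j+\sum_{j\in Q_2}\hat x_ja_j+\sum_{j\in Q_2}\frac{\hat x_j(\hat s_j-s_j)-x_ja_j^Tq}{s_j}\,a_j.$$

The first two sums are $O(\mu^{\kappa+1})$, and the third is $O(\mu^{\kappa+2})$. The first lies in $U$. So does the second, since it equals $b-\sum_{j\in Q_1}\hat x_ja_j$. Lemma 10 now gives

$$\Delta y=O(\mu^{\kappa+1}),\qquad P(\Delta y-q)=O(\mu^{\kappa+2}).$$

These yield the two claims on $\hat y$ for $\kappa+1$. The claims on $\hat x$ follow from

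$$\hat x_j+\Delta x_j=\frac{\hat x_j(s_j-\hat s_j)+x_ja_j^T\Delta y}{s_j}=O(\mu^{\kappa+2})\qquad(j\in Q_2),$$

$$\Delta x_j=\frac{x_ja_j^T(\Delta y-q)+(x_j-\hat x_j)\hat s_j}{s_j}=O(\mu^{\kappa+1})\qquad(j\in Q_1).\qquad∎$$

The next lemma deals with the constraints outside $Q$. Any such constraint that blocks the step qualifies for an addition.

**Lemma 12.** *At every major iteration with $\mu$ small enough, (3.4) holds, and*

$$x^+_{Q_1}=x_{Q_1}+O(\mu),\qquad x^+_{Q_2}/\mu^+=x_{Q_2}/\mu+O(\mu). \tag{3.14}$$

*Proof.* We have $\tau\mu=\Theta(\mu^\ell)$. Lemma 11 with $\kappa=\ell$ gives (3.14) with $(x',\tau\mu)$ in place of $(x^+,\mu^+)$. By Lemma 9, this implies $x'\ge\tau x/2$. Also $\hat x^T\hat s=O(\mu^{\ell+1})$, so

$$c^Tx'-b^Tz'=\tau x^Ts+(1-\tau)\hat x^T\hat s\le1.1m\tau\mu+O(\mu^{\ell+1})\le2m\tau\mu.$$

Now suppose that $s_i(z')\le0$ for some $i$. There are two cases.

If $a_i\notin U$, then $h_i=\Theta(1)$ by Lemma 10. Since $z'=z+O(\mu)$, we have $s_i=O(\mu)$.

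If $a_i\in U$, then $h_i=\Theta(\mu)$ and

$$s_i(\hat y)=\bar s_i+a_i^TP(\bar y-\hat y)\ge-O(\mu^{\ell+1}).$$

From $\tau s_i+(1-\tau)s_i(\hat y)\le0$ we obtain $s_i=O(\mu^2)$.

In both cases $\rho_i=O(\mu)$, so $\rho_i\le\delta$ and the iteration is an addition. A major iteration must therefore have $z'\in F^\circ$. ∎

It remains to exclude an infinite sequence of minor updates. This is not immediate, since $\Phi$ is unbounded and $U$ may change.

**Lemma 13.** *All but finitely many iterations are major.*

*Proof.* At a late major iteration, Lemma 1(i) and $\det W=\mu^\nu$ give

$$\Psi:=\Phi-\nu\log\frac1\mu=\Lambda(\tilde V)-\sum_{j\in Q_2}\frac{x_j}{\mu}\bar s_j-0.143\,|Q|,$$

$$\Gamma=\frac12\Big(\log\det\tilde H+\sum_{j\in Q}p_j-m\Big)-\Lambda(\tilde V).$$

By Lemmas 9 and 10, $\Psi$ is bounded. The same identities hold just after the update, with the same $U$ and $p$ and with $(x^+,\mu^+)$ in place of $(x,\mu)$. By (3.13) and (3.14), the update changes $\tilde V$ by $O(\mu)$. Lemma 1(iv) therefore yields

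$$\Phi^+-\nu\log(1/\mu^+)=\Psi+O(\mu),\qquad \Gamma^+=\Gamma+O(\mu). \tag{3.15}$$

Number the late major iterations consecutively, and write $\mu_{(j)}$, $\nu_{(j)}$, $\Psi_{(j)}$ for the values at the $j$th one. Let $M_j$ be the number of adjusting iterations between the $j$th and the next. By (3.15) and Lemma 6,

$$\Psi_{(j+1)}-\Psi_{(j)}+\big(\nu_{(j+1)}-\nu_{(j)}\big)\log\frac1{\mu_{(j+1)}}\ \ge\ \gamma M_j-O(\mu_{(j)}). \tag{3.16}$$

The $\Psi_{(j)}$ are bounded and the logarithm tends to infinity. Hence $\nu_{(j+1)}\ge\nu_{(j)}$ for large $j$. These integers are at most $m$, so they are eventually constant. From then on (3.16) telescopes, and $\sum_j\mu_{(j)}<\infty$ gives $\sum_jM_j<\infty$.

After the last adjusting iteration, the total increase of $\Gamma$ is finite, by (3.15). Each reweighting iteration lowers $\Gamma\ge0$ by at least $\eta^2/2$, so there are finitely many of those too. ∎

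**Theorem 14.** *Suppose Assumption 1 holds. Then $Q$ is eventually constant, and $\{(x^k,y^k)\}$ converges to an optimal pair $(x^*,y^*)$ with*

$$\|x^{k+1}-x^*\|=O(\mu_k),\qquad \|y^{k+1}-y^*\|=\Theta(\mu_k),\qquad \mu_{k+1}=\Theta(\mu_k^\ell). \tag{3.17}$$

*In particular, the q-order is at least $\ell$. If $F^*$ is a single point at which the active gradients are linearly independent, then the final $Q$ is the set of the $m$ active constraints.*

*Proof.* By Lemmas 12 and 13, every late iteration is major and satisfies (3.4). So $Q$ and $p$ are eventually constant, and $\mu_{k+1}=\frac12\mu_0^{1-\ell}\mu_k^\ell$.

Write $z=\bar y+W\zeta$ and $\tilde c_j:=x_j\bar s_j/\mu$, which vanishes on $Q_1$. Then (3.1) becomes

$$\tilde H\zeta=\sum_{j\in Q}\frac{\tilde c_j-\|\tilde H^{-1/2}\tilde v_j\|}{p_j}\,\tilde v_j.$$

Thus $\zeta$ is a locally Lipschitz function of $(\tilde V,\tilde c)$. This pair stays in a compact set on which $\tilde V$ has rank $m$, and by (3.14) it changes by $O(\mu_k)$ at iteration $k$. The matrix $W$ also changes by $O(\mu_k)$. Hence $z^{k+1}-z^k=O(\mu_k)$. Likewise $x^{k+1}-x^k=O(\mu_k)$.

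Summing these increments shows that $(x^k,z^k)$ converges to some $(x^*,y^*)$, with error $O(\mu_k)$. The limit is feasible and has zero duality gap, by (3.6).

By Lemma 9, $f^*-b^Tz^k=\Theta(\mu_k)$. This gives the lower bound in $\|z^k-y^*\|=\Theta(\mu_k)$. It also shows that $b^Tz^k$ eventually increases strictly to $f^*$. Every point of $F^\circ$ has objective value below $f^*$, so $y^{k+1}=z^k$ for large $k$. This proves (3.17).

Under the last hypothesis of the theorem, there are exactly $m$ active constraints, and they form the support of $\bar x$. Their gradients are independent and $b\in U$, so $Q_1$ contains all of them. Then $P^\perp=0$. Any $j\in Q_2$ would have $w_j=\tilde v_j^T\tilde H^{-1}\tilde v_j/p_j=O(\mu^2)$, contrary to Lemma 3. ∎

## 4. Starting from a dual-feasible point only

### 4.1. Algorithm statement

We now assume, as in [TAW06], that only $y^0\in F^\circ$ is given. A primal starting point is obtained by enclosing $y^0$ in a box, which is enlarged when necessary. No bound on the solution has to be known.

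**Algorithm rEPC.** Set $D:=r=\min_is_i(y^0)/\|a_i\|$ and $y:=y^0$.

*Step 1.* Augment (1.2) with the $2m$ constraints $\pm e_j^T(y-y^0)\le D$, replacing any earlier box. Give them the multipliers $\|b\|_1/m+\max\{\pm b_j,0\}$, and set all other components of $x$ to zero. Set all $p_j:=1$ and $\mu:=\mu_0:=D\|b\|_1/m$. Keep the current $y$.

*Step 2.* Apply Iteration rEPC to the augmented problem until $\|y-y^0\|_\infty>D/2$. If this happens after $K$ iterations, set $D:=2^{1+K/m}D$ and return to Step 1.

We call each execution of Step 2 a *run*. Iterations are counted across all runs. In this section $x^k$ denotes the $n$ original components of the primal iterate, so $Ax^k=b$ need only hold in the limit.

### 4.2. Convergence analysis

Let

$$R:=\max\{\|y-y^0\|_\infty:\ y\in F,\ b^Ty\ge b^Ty^0\}.$$

This is finite by Assumption 1. Also $R\ge r$, since one of the points $y^0\pm re_1$ belongs to the set.

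**Theorem 15.** *Suppose Assumption 1 holds. Let $y^0\in F^\circ$ and fix an integer $\ell\ge2$. Algorithm rEPC has the following properties, where the constants in (i) and (ii) depend only on $\ell$.*

*(i) Each iteration factors at most two normal matrices, each formed from at most $5m$ original or auxiliary constraints, and costs $O(mn+m^3)$ operations.*

*(ii) All $y^k$ lie in $F^\circ$, and $b^Ty^k$ is nondecreasing. For every $\varepsilon>0$, the inequality $f^*-b^Ty^k\le\varepsilon$ holds after $O(mL)$ iterations, where*

$$L:=1+\log\frac Rr+\log^+\frac{R\|b\|_1}{\varepsilon}.$$

*(iii) The working set is eventually constant, and $\{(x^k,y^k)\}$ converges to a solution of (1.1)–(1.2) with q-order at least $\ell$.*

*(iv) If the solution of (1.2) is unique and its active gradients are linearly independent, then the final working set consists of the $m$ active constraints.*

*Proof.* Each augmented problem satisfies Assumption 1, and Step 1 supplies valid data for it. Claim (i) follows from Proposition 5 and Remark 1. Feasibility and monotonicity hold within each run, and $y$ is kept between runs. Hence $\|y^k-y^0\|_\infty\le R$ for all $k$, and a run can end only if $D<2R$. Since $D$ at least doubles each time, there is a last run, which never ends.

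Consider a run with half-width $D\ge r$. The recorded point $y$ does not affect the other variables, so Theorem 8 applies with $L_0$ computed at $y^0$. The ball of radius $r$ about $y^0$ is feasible for the augmented problem, the initial gap relative to $y^0$ is $3m\mu_0$, and $\sigma\ge\|b\|_1/m$. Thus $L_0\le3+\log(D/r)$.

Put $\alpha:=r/(4R)$. By Theorem 8, within

$$O\big(m[L+\log(D/r)]\big) \tag{4.1}$$

iterations, either the run ends, or $y$ is $\alpha\varepsilon$-optimal for the augmented problem while $\|y-y^0\|_\infty\le D/2$. In the second case take $y^*\in F^*$. Since $\alpha\|y^*-y\|_\infty\le r/2$, the point $y+\alpha(y^*-y)$ is feasible for the augmented problem. Therefore $f^*-b^Ty\le\varepsilon$.

Let $J$ be the first run in which $f^*-b^Ty\le\varepsilon$ is attained. Let $D_j$ and $K_j$ be the half-width and length of run $j$. If $J=1$, then (4.1) proves (ii). Otherwise $D_{J-1}<2R$, and the rule for enlarging $D$ gives

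$$\sum_{j\le J-2}K_j\le m\log_2(D_{J-1}/r)=O(mL).$$

By (4.1), $K_{J-1}=O(mL)$, and so $\log(D_J/r)=O(L)$. Applying (4.1) to run $J$ completes the proof of (ii).

Finally, apply Theorem 14 to the last run. Its limit satisfies $\|y^*-y^0\|_\infty\le D/2$. The auxiliary constraints are thus inactive there, their multipliers vanish, and the limit solves (1.1)–(1.2). The estimates (3.17) survive deletion of the auxiliary components of $x$, which proves (iii). Under the hypothesis of (iv), the last augmented problem has the same unique solution and the same active set as (1.2). So (iv) follows from Theorem 14 as well. ∎

## 5. Discussion

Compared with Theorems 12 and 17 of [TAW06], Theorem 15 dispenses with the rank condition on submatrices, linear independence of active gradients, uniqueness of the solution, and the preset bound on the multipliers. It adds an iteration bound independent of $n$ and allows any integer order $\ell\ge2$. These are properties of Algorithm rEPC; nothing new is claimed for the smallest-slack rule of [TAW06].

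The price is a working set of up to $5m$ constraints instead of $m$. Some increase is unavoidable if the normal matrix is built on the support of a primal feasible point. For example, when $y_1$ is maximized over the cube $\|y\|_\infty\le1$, every primal feasible point whose support spans $\mathbb R^m$ has at least $2m-1$ positive components.

The local rate is asymptotic. Its constant, and the iteration at which it sets in, depend on the data and are not claimed to be uniform in $n$. The method attains this rate without guessing the optimal partition, unlike finite termination procedures such as [Ye92].

The analysis assumes exact arithmetic, including square roots. The parameters were chosen to keep the proofs short, and the resulting constant $C_0$ is very large. No numerical experiments were carried out, and no claim is made about practical speed.

## Appendix. Proofs of Lemmas 1 and 2

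*Proof of Lemma 1.* Claim (i) follows from (2.1), by a change of variable and by monotonicity of the sum.

For (ii), we may rename $BV$ as $V$, so that $K=\sum_iv_iv_i^T/\|v_i\|$. Choosing the identity in (2.1) gives the upper bound. By the polar decomposition, the infimum in (2.1) may be restricted to positive definite $B$. For such $B$,

$$\sum_i\|Bv_i\|\ge\sum_i\frac{v_i^TBv_i}{\|v_i\|}=\operatorname{tr}(BK)\ge m+\log\det B+\log\det K,$$

which gives the lower bound.

For (iii), take $B=(VV^T)^{-1/2}$ in (ii). Then $\|Bv_i\|\le1$, so $K\succeq I$ and $\Lambda(BV)\ge0$. Now use (i).

For (iv), zero columns do not affect (2.1), so $\Lambda$ is finite on all matrices of rank $m$. Let $V$ and $V'$ have smallest singular values at least $\sigma>0$, and let $\alpha:=\sum_i\|v_i'-v_i\|/\sigma<1$. Since $\sum_i\|Bv_i\|\ge\|BV\|_F\ge\sigma\|B\|$, we have

$$\sum_i\|Bv_i'\|\ge(1-\alpha)\sum_i\|Bv_i\|.$$

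Hence $\Lambda(V')\ge\Lambda(V)+m\log(1-\alpha)$. The same holds with $V$ and $V'$ exchanged. ∎

*Proof of Lemma 2.* For (i), the inequality $2\xi_j\xi_k\le\xi_j^2+\xi_k^2$ bounds the squared norm by

$$\sum_{j,k}w_jw_k\xi_j\xi_k(u_j^Tu_k)^2\le\sum_jw_j\xi_j^2\sum_kw_k(u_j^Tu_k)^2=\sum_jw_j\xi_j^2.$$

The function $\omega(\alpha)/\alpha^2=\int_0^1t(1+t\alpha)^{-1}\,dt$ is decreasing. Thus $\omega(\alpha)\le\alpha^2\omega(-\beta)/\beta^2$ for $\alpha\ge-\beta$. Summing over the eigenvalues proves (ii).

For (iii), let $\beta:=0.335$, for which $\omega(-\beta)/\beta^2<2/3$. By the Hoffman–Wielandt inequality, the eigenvalues of $\frac13uu^T+Y$ are $\frac13+\alpha_1,\alpha_2,\dots,\alpha_m$, with $\sum_j\alpha_j^2\le\beta^2$. Using the identity $\omega(\frac13+\alpha)=\omega(\frac13)+\frac14\alpha+\omega(\frac34\alpha)$, we get

$$\Omega(\tfrac13uu^T+Y)\le\omega(\tfrac13)+\tfrac14\alpha_1+\tfrac38\alpha_1^2+\tfrac23(\beta^2-\alpha_1^2).$$

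The right side increases for $\alpha_1\le3/7$. It is therefore at most $\omega(\frac13)+\frac14\beta+\frac38\beta^2<0.172$. ∎

## References

- [Ans98] K. M. Anstreicher, *Towards a practical volumetric cutting plane method for convex programming*, SIAM J. Optim., 9 (1998), pp. 190–206.
- [BLSS20] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song, *Solving tall dense linear programs in nearly linear time*, Proc. STOC, 2020.
- [Cla95] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995).
- [CP15] M. B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, Proc. STOC, 2015.
- [DVZ22] D. Dadush, L. A. Végh, and G. Zambelli, *On finding exact solutions of linear programs in the oracle model*, Proc. SODA, 2022; also arXiv:2606.11820.
- [GY93] O. Güler and Y. Ye, *Convergence behavior of interior-point algorithms*, Math. Program., 60 (1993).
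- [HT12] M. Y. He and A. L. Tits, *Infeasible constraint-reduced interior-point methods for linear optimization*, Optim. Methods Softw., 27 (2012).
- [JLSW20] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong, *An improved cutting plane method for convex optimization, convex-concave games and its applications*, Proc. STOC, 2020.
- [Lew78] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math., 63 (1978).
- [LS14] Y. T. Lee and A. Sidford, *Path finding methods for linear programming*, Proc. FOCS, 2014.
- [LT19] M. P. Laiu and A. L. Tits, *A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme*, Comput. Optim. Appl., 72 (2019).
- [Meh92] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM J. Optim., 2 (1992), pp. 575–601.
- [Mit03] J. E. Mitchell, *Polynomial interior point cutting plane methods*, Optim. Methods Softw., 18 (2003).
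- [NY83] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
- [OOC26] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, preprint, arXiv:2612.37288, 2026.
- [Par16] S. Park, *A constraint-reduced algorithm for semidefinite optimization problems with superlinear convergence*, J. Optim. Theory Appl., 170 (2016).
- [PO15] S. Park and D. P. O'Leary, *A polynomial time constraint-reduced algorithm for semidefinite optimization problems*, J. Optim. Theory Appl., 166 (2015).
- [Pot01] F. A. Potra, *Q-superlinear convergence of the iterates in primal-dual interior-point methods*, Math. Program., 91 (2001).
- [TAW06] A. L. Tits, P.-A. Absil, and W. P. Woessner, *Constraint reduction for linear programs with many inequality constraints*, SIAM J. Optim., 17 (2006), pp. 119–146.
- [TKE88] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, *The method of inscribed ellipsoids*, Soviet Math. Dokl., 37 (1988).
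- [Vai96] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program., 73 (1996).
- [WNTO12] L. B. Winternitz, S. O. Nicholls, A. L. Tits, and D. P. O'Leary, *A constraint-reduced variant of Mehrotra's predictor-corrector algorithm*, Comput. Optim. Appl., 51 (2012).
- [Wri97] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, 1997.
- [WTA14] L. B. Winternitz, A. L. Tits, and P.-A. Absil, *Addressing rank degeneracy in constraint-reduced interior-point methods for linear optimization*, J. Optim. Theory Appl., 160 (2014).
- [WZ96] S. J. Wright and Y. Zhang, *A superquadratic infeasible-interior-point method for linear complementarity problems*, Math. Program., 73 (1996).
- [Ye92] Y. Ye, *On the finite convergence of interior-point algorithms for linear programming*, Math. Program., 57 (1992).
- [YGTZ93] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang, *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming*, Math. Program., 59 (1993).
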